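# Frequent Directions Is Word-for-Word Optimal among Deterministic Mergeable Summaries, with Applications in AMM and CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent Directions (FD) and its extension FD-AMM to matrix products are known to be space optimal up to a constant factor and the word length. We determine the leading constant for deterministic mergeable summaries. Rows have length at most one, the dimensions are fixed, the number $n$ of rows is unbounded, and a word is $\log_2 n$ bits.

For an $m\times m$ covariance matrix with spectral error $\varepsilon n$, where $1/(2r+2)<\varepsilon<1/(2r)$ and $r\le m$, the optimal size is exactly $rm-r(r-1)/2$ words, up to $O(1)$ bits. FD with a diagonal shift attains it.

For an $m_1\times m_2$ product and sketch size $\ell\le m_1\le m_2$, FD-AMM achieves half of its published error bound, up to rounding, with $(\ell-1)(m_1+m_2)$ words. Any further constant-factor gain needs $\ell m_2$ words. If the outputs are bounded in a finite Schatten norm, it needs $\ell(m_1+m_2)$ words minus a constant independent of the dimensions.

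Finally, estimating the top canonical correlation of well-conditioned data to a small constant accuracy needs as many words as the whole Gram matrix.

## 1 Introduction

Large data matrices often arrive in pieces, from different machines or at different times. A convenient way to handle them is to summarize each piece and then merge the summaries. A summary is called mergeable if its size and accuracy guarantees survive any sequence of merges [Agarwal *et al.*, 2013].

Approximate matrix multiplication (AMM) asks for an estimate of $A^TB$, where $A$ is $n\times m_1$ and $B$ is $n\times m_2$. Randomized methods sample rows [Drineas *et al.*, 2006] or project them [Sarlos, 2006]. Deterministic methods descend from Frequent Directions [Liberty, 2013], which is mergeable [Ghashami *et al.*, 2016]. The FD-AMM algorithm of Ye *et al.* (2016) runs FD on $[A\ B]$ and has spectral error at most $(\|A\|_F^2+\|B\|_F^2)/\ell$ with sketch size $\ell$. Co-occurring Directions (COD) shrinks the product directly [Mroueh *et al.*, 2017]. Robust FD halves the covariance error by adding a multiple of the identity [Luo *et al.*, 2019].

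Two kinds of lower bounds are relevant. The first kind counts well-separated answers. With $m=m_1+m_2$, it gives $\Omega(\ell m)$ bits for covariance [Ghashami *et al.*, 2016] and for AMM [Luo *et al.*, 2021], while the algorithms use $O(\ell m)$ words. For bounded rows such arguments cannot close the gap, because a final answer fits in a number of bits independent of $n$.

The second kind follows the growth of error along a stream. Ajtai *et al.* (2022) showed that deterministic approximate counting needs $\Omega(\log n)$ bits. Wang (2024) showed that estimating each of $k$ frequencies within $n/(3(k-1))$ needs $\Omega(n/k)^{k-1}$ states. These bounds concern the error in individual coordinates, and we do not see how to derive from them a word count that grows with $m$ at a fixed error in a matrix norm.

In this paper we show that FD has exactly the optimal number of words among deterministic mergeable covariance summaries. For FD-AMM, the published error bound can be halved. At the same memory it cannot be improved further when one matrix is much wider than the other. For other shapes the same holds asymptotically in the dimension, under a condition on the outputs that is automatic when the error is measured in a finite Schatten norm.

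We also treat Canonical Correlation Analysis (CCA). Ye *et al.* (2016) compute it exactly by keeping a factor of the joint Gram matrix. We show that a mergeable summary cannot save even one of the $m(m+1)/2$ words of that matrix, even if it only approximates the largest correlation.

All the lower bounds come from one theorem, which turns an arbitrary finite-state summary into a Lipschitz map of low rank. Its proof builds on the interval labels of Ajtai *et al.* (2022) and on Wang's (2024) averaging over a target position. Topological lower bounds for *continuous* encoders are classical [DeVore *et al.*, 1989]. Our theorem makes such arguments available with no continuity assumption. The bounds are asymptotic in $n$, and they do not extend unchanged to algorithms that only process a single stream.

Section 2 defines the model and Section 3 states the results. Section 4 gives two examples that mark their limits. The proofs are in the appendix.

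## 2 Notation and Preliminaries

Throughout, $m_1\le m_2$ and $m=m_1+m_2$. We write rows as column vectors, so $A^TB=\sum_i a_ib_i^T$. The Euclidean and $\ell_1$ norms of a vector are $|\cdot|$ and $|\cdot|_1$. The spectral, Frobenius, nuclear and Schatten-$p$ norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_p}$.

For a unitarily invariant norm $\|\cdot\|$, normalized so that $\|ab^T\|=|a||b|$, put
$$\kappa_\ell=\|I_\ell\|/\ell,$$
where $I_\ell$ is padded with zeros. Thus $\kappa_\ell=1/\ell$ for the spectral norm and $1/\sqrt\ell$ for the Frobenius norm.

**Definition 2.1.** *Let each item have a value in a finite-dimensional normed space $E$, and let the convex hull $K$ of the values be compact. A (deterministic mergeable) summary consists of*

- *finite state sets $\mathcal S_n$ for all $n\ge1$;*
- *an encoder from items to $\mathcal S_1$;*
- *merge maps $\oplus:\mathcal S_n\times\mathcal S_{n'}\to\mathcal S_{n+n'}$;*
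- *decoders $\mathcal S_n\to E$.*

*It has error $\varepsilon$ if, for every $n$, every $n$ items and every binary merge tree, the output is within $\varepsilon n$ of the sum of the values. Its size is $S(n)=\max_{j\le n}\log_2|\mathcal S_j|$.*

The maps are arbitrary, and the number of items is known for free. A summary *uses $d$ words* if $S(n)\le d\log_2n+O(1)$. It *needs $d$ words* if $S(n)\ge d\log_2n-O(1)$. The $O(1)$ terms may depend on the problem and on the summary, but not on $n$.

In the *AMM problem* an item is a pair $(a,b)$ with $|a|,|b|\le1$ and value $ab^T$, so $K$ is the nuclear unit ball. In the *covariance problem* an item is $g\in\mathbb R^m$ with $|g|\le1$ and value $gg^T$, so $K=\{G\succeq0:\operatorname{tr}G\le1\}$. Here $E$ is the space of symmetric matrices with the spectral norm.

We use four standard facts.

**(F1)** If $\|Z\|_*\le t$ and $\|Z\|_2\le t/\ell$, then $\|Z\|\le\kappa_\ell t$. If $Z$ has rank at most $\ell$, then $\|Z\|\ge\kappa_\ell\|Z\|_*$. Both follow from Ky Fan's dominance theorem [Bhatia, 1997].

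**(F2)** A Lipschitz map on a smooth $d$-manifold is differentiable almost everywhere. If its image has positive $d$-dimensional Hausdorff measure, its derivative has rank $d$ on a set of positive measure. These follow from Rademacher's theorem and the area formula [Federer, 1969].

**(F3)** If $\psi$ is Lipschitz, and both $\phi$ and $\psi\circ\phi$ are differentiable at a point, then $\ker D\phi\subseteq\ker D(\psi\circ\phi)$ there.

**(F4)** A compact semialgebraic set has a finite triangulation in which any finitely many given semialgebraic subsets are unions of open simplices [Bochnak *et al.*, 1998].

## 3 Methodology

We first recall the algorithm behind the upper bounds. Algorithm 1 is COD on products and FD on covariances, followed by rounding. The set $\mathcal N_n$ is a smallest $\eta$-net, in nuclear norm, of the matrices with rank below $\ell$ and nuclear norm at most $3n$. For covariances it consists of positive semidefinite matrices.

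**Algorithm 1** Shrink and round, at a node with $n$ items

```
Input: ℓ, η ∈ (0,1], and Y, which is the value of the item at a leaf
       and the sum of the two children's matrices otherwise
  [U, Σ, V] = svd(Y)
  δ = σ_ℓ(Y)
  Y' = U max(Σ − δI, 0) Vᵀ
  return a point of N_n within nuclear distance η of Y'
```

The upper bounds below follow from the usual analysis of this step. Our contribution is the lower bounds, which rest on the following theorem.

**Theorem 1.** *Suppose a summary has error $\varepsilon$, and its outputs on $n$ items lie in $n\mathcal C$ for a compact convex set $\mathcal C$. For every $\varepsilon'>\varepsilon$ there is a Lipschitz map $f:K\to\mathcal C$ such that:*

1. *$\|f(x)-x\|\le\varepsilon'$ for all $x\in K$;*
2. *if $M\subseteq K$ is a smooth manifold without boundary and the derivative of $f|_M$ has rank at least $d$ on a set of positive measure, then the summary needs $d$ words.*

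A large enough ball can always serve as $\mathcal C$.

### 3.1 AMM

**Theorem 2.** *Consider AMM in any normalized unitarily invariant norm, and let $1\le\ell\le m_1$.*

*(i) For every $\varepsilon>\kappa_\ell$, some summary with error $\varepsilon$ uses $(\ell-1)(m-\ell+1)$ words.*

*(ii) Every summary with error $\varepsilon<\kappa_\ell$ needs $\ell m_2$ words.*

*(iii) Let $0<\gamma<1$ and $1\le p<\infty$. Every summary with error $(1-\gamma)\kappa_\ell$ whose outputs satisfy $\|X\|_{S_p}\le Ln$ needs*
$$\ell(m-\ell)-1-(4L\ell/\gamma)^{2p}\quad\text{words.}$$

When the error is measured in the Schatten-$p$ norm, the condition in (iii) holds automatically with $L=2$. For spectral error it holds, with $p=2$ and $L=2\sqrt k$, whenever the output is a product $C^TD$ of sketches with at most $k$ rows.

Parts (i) and (ii) show that the infimum of the achievable error is exactly $\kappa_\ell$ for every budget of $d$ words with $(\ell-1)(m-\ell+1)\le d<\ell m_2$. For FD-AMM we obtain the following.

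**Corollary 3.** *For $\ell\le m_1$, the output of FD-AMM satisfies*
$$\|A^TB-X\|\le\kappa_\ell\,(\|A\|_F^2+\|B\|_F^2)/2.$$
*With rounding, it attains any error above $\kappa_\ell$ using $(\ell-1)m$ words. Among summaries using $(\ell-1)m$ words:*

- *none has error below $\kappa_\ell$ if $m_2>(\ell-1)m_1$;*
- *none with $\|X\|_{S_p}\le Ln$ has error $(1-\gamma)\kappa_\ell$ if $m>\ell^2+1+(4L\ell/\gamma)^{2p}$.*

### 3.2 Covariance

FD-AMM sketches the whole Gram matrix of $[A\ B]$. For that task the bounds match in every dimension. Put
$$d_r=rm-r(r-1)/2.$$

**Theorem 4.** *Consider the covariance problem, and let $1\le\ell\le m$. Every error above $1/(2\ell)$ is attained using $d_{\ell-1}$ words, and every positive error is attained using $d_m$ words. Every summary with error below $1/(2\ell)$ needs $d_\ell$ words.*

The optimal word count is therefore a step function of the error, and it is determined everywhere except at its jumps. The number $d_r$ is the dimension of the set of positive semidefinite matrices of rank at most $r$, which is the state space of FD.

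### 3.3 CCA

The largest canonical correlation is
$$\pi_1=\|(A^TA)^{-1/2}A^TB(B^TB)^{-1/2}\|_2.$$
Here an item is a row of $[A\ B]$ of length at most one, and the decoder returns a number.

**Theorem 5.** *There is an absolute constant $\varepsilon_0>0$ with the following property. A summary that returns $\pi_1$ within $\varepsilon_0$ whenever $[A\ B]^T[A\ B]\succeq\frac{n}{24m}I$ needs $m(m+1)/2$ words. On such inputs, this many words suffice for all canonical correlations at any fixed positive accuracy.*

## 4 Examples

### 4.1 COD Is Not Optimal for Every Shape

Let $m_1=m_2=k\in\{2,4,8\}$, and let $a\circ b$ be the product of complex numbers, quaternions or octonions. It is bilinear and satisfies $|a\circ b|=|a||b|$. Define the linear map $Q$ by
$$a^TQ(y)b=\langle y,a\circ b\rangle.$$

For a unit vector $b$ the map $a\mapsto a\circ b$ is orthogonal. Hence $Q(y)$ is orthogonal for every unit vector $y$. If $a,b$ are unit vectors and $y=a\circ b$, then $Q(y)b=a$, and so
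$$\|ab^T-\tfrac12Q(a\circ b)\|_2=\|Q(y)(bb^T-\tfrac12I)\|_2=\tfrac12.$$

We may therefore store a rounded copy of $y=\sum_i a_i\circ b_i$ and output $Q(y)/2$. This attains any spectral error above $1/2$ using $k$ words, where COD with $\ell=2$ uses $2k-1$. By Theorem 2(ii) with $\ell=1$, the count $k$ is optimal. In particular, the lower bound in (iii) cannot be raised to $\ell(m-\ell)$ in general.

### 4.2 Mergeability Matters

Let $m_1=1$, let $m_2$ be even, and consider a single stream of known even length $n$. During the first half, sum only the first $m_2/2$ coordinates of the rounded vectors $a_ib_i$. At the midpoint, round these sums to multiples of $\eta n$, which takes $O(1)$ bits. During the second half, reuse the counters for the other coordinates.

The two omitted vectors are orthogonal and each has length at most $n/2$. For small $\eta$, the error is thus arbitrarily close to $n/\sqrt2$, with only $m_2/2$ words. A mergeable summary with this error needs $m_2$ words by Theorem 2(ii).

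## 5 Conclusions

We have found the exact number of words for deterministic mergeable covariance sketching, apart from the threshold errors, and for CCA at small constant accuracy. For AMM the bounds are sharp for unbalanced shapes, and they match up to a dimension-independent additive constant in finite Schatten norms.

We have not settled spectral error for balanced shapes with unrestricted outputs. There, apart from the threshold errors, a factor of at most $1+m_1/m_2\le2$ in the word count remains. Our proof also does not say how large $n$ must be for the leading term to dominate.

## Appendix A: Proof of Theorem 1

Let $R=\max_{x\in K}\|x\|$. For a small $\zeta>0$, choose a finite subset $\mathcal U$ of the dual unit ball such that
$$\|x\|\le(1+\zeta)\max_{u\in\mathcal U}\langle u,x\rangle\qquad(x\in E).$$
Write $\hat x=(\langle u,x\rangle)_{u\in\mathcal U}$. The map $x\mapsto\hat x$ is injective. Inequalities in $\mathbb R^{\mathcal U}$ are coordinatewise, and $\mathbf 1$ is the all-ones vector.

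Discard all unreachable states. For $\sigma\in\mathcal S_n$, let $h_\sigma(u)$ be the supremum of $\langle u,x_1+\dots+x_n\rangle$ over all inputs and merge trees that produce $\sigma$. The two inputs of a merge can be chosen independently, so
$$h_{\sigma\oplus\tau}\ge h_\sigma+h_\tau.\tag{1}$$
Let $\mathcal H$ be the closure of
$$\{h\in[-R,R]^{\mathcal U}:h\le h_\sigma/n\text{ for some }n\text{ and some }\sigma\in\mathcal S_n\}.$$
We first prove two lemmas about this set.

**Lemma 6.** *The set $\mathcal H$ is compact and convex, and it contains $\hat x$ for all $x\in K$. For each $h\in\mathcal H$ there is $c\in\mathcal C$ with $h\le\hat c+\varepsilon\mathbf 1$.*

*Proof.* Given $\sigma\in\mathcal S_n$ and $\tau\in\mathcal S_{n'}$, merge $n'$ copies of $\sigma$ with $n$ copies of $\tau$. By (1), the resulting state $\rho$ satisfies
$$h_\r/(2nn')\ge\tfrac12(h_\sigma/n+h_\tau/n').$$
So the compact set $\mathcal H$ is closed under midpoints, and hence convex. It contains $\hat x$ for the value $x$ of each item, and therefore for all $x\in K$.

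If $nc$ is the output at $\sigma\in\mathcal S_n$, the error guarantee gives $h_\sigma/n\le\hat c+\varepsilon\mathbf 1$. Compactness of $\mathcal C$ extends this to the closure. □

The next lemma considers a boundary point of $\mathcal H$ with a strictly positive normal. There, inequality (1) must be nearly tight on average. This lets us steer the state in every tangent direction.

**Lemma 7.** *Let $h_0\in\mathcal H$ maximize $\langle w,\cdot\rangle$ over $\mathcal H$, where all coordinates of $w$ are positive. Let $v_1,\dots,v_d$ be orthonormal vectors orthogonal to $w$, with*
$$\operatorname{dist}(h_0\pm\eta v_j,\mathcal H)=o(\eta)\quad\text{as }\eta\downarrow0.$$
*Then the summary needs $d$ words.*

*Proof.* Scale $w$ so that $w\ge\mathbf 1$, and put $\theta=1/(8\sqrt d\,|w|_1)$. For a small fixed $\eta>0$ there are states $\tau_j^\pm\in\mathcal S_k$ with
$$h_{\tau_j^\pm}/k\ge h_0\pm\eta v_j-\theta\eta\mathbf 1.$$
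A common $k$ is obtained by merging each state with copies of itself. For $\sigma\in\mathcal S_{tk}$ define
$$z(\sigma)=\frac{h_\sigma-tkh_0}{k\eta}+t\theta\mathbf 1,\qquad \xi(\sigma)=\big(\langle v_j,z(\sigma)\rangle\big)_{j\le d}.$$
Then $z(\tau_j^\pm)\ge\pm v_j$, and $z$ is superadditive by (1). Since $h_\sigma/(tk)\in\mathcal H$,
$$\langle w,z(\sigma)\rangle\le t\theta|w|_1.\tag{2}$$

Start from the empty summary $\sigma_0$, with $z=0$ and $\xi=0$. Merge in any $N$ of the states $\tau_j^\pm$ one at a time, obtaining $\sigma_1,\dots,\sigma_N$. If step $t$ uses $\tau_j^\pm$, then
$$z(\sigma_t)=z(\sigma_{t-1})\pm v_j+e_t,\qquad e_t\ge0.$$
By (2) and $w\perp v_j$,
$$\sum_t|e_t|_1\le\Big\langle w,\sum_te_t\Big\rangle=\langle w,z(\sigma_N)\rangle\le\frac{N}{8\sqrt d}.$$
So each step changes one coordinate of $\xi$ by $\pm1$, as we choose, and adds a disturbance of $\ell_1$ norm at most $\sqrt d\,|e_t|_1$. Whatever our choices, the disturbances total at most $N/8$.

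Fix a target $y\in\mathbb R^d$ with $|y|_1\le N/8$. Call a time $t<N$ a *hit* if every coordinate of $\xi(\sigma_t)-y$ has absolute value below one. At a hit, move arbitrarily. At any other time, choose a coordinate whose difference is at least one and move it toward $y$.

Apart from disturbances, the $\ell_1$ distance to $y$ rises by at most one at a hit and falls by one otherwise. If there are $H$ hits, then
$$0\le N/8+N/8+H-(N-H),$$
so $H\ge3N/8$.

Let $W_t$ be the union of the cubes of side two centered at the points $\xi(\sigma)$, $\sigma\in\mathcal S_{tk}$, with a single cube when $t=0$. It does not depend on $y$, and its volume is at most $2^d2^{S(Nk)}$. Every target lies in at least $3N/8$ of $W_0,\dots,W_{N-1}$. Integrating over the targets gives
$$\frac{3N}8\cdot\frac{(N/4)^d}{d!}\le N\,2^d\,2^{S(Nk)}.$$
Take $N=\lfloor n/k\rfloor$. □

With these lemmas we can prove the theorem.

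*Proof of Theorem 1.* For $\beta>0$ let $\Psi(z)=\sum_ue^{\beta z(u)}$, and define
$$\phi(x)=\arg\min_{h\in\mathcal H}\Psi(\hat x-h),\qquad\psi(h)=\arg\min_{c\in\mathcal C}\Psi(h-\hat c),\qquad f=\psi\circ\phi.$$

Each problem minimizes some $F(y,a)$ over a compact convex set. On the compact domains involved, $F$ is uniformly $\lambda$-strongly convex in $y$ for some $\lambda>0$, and $\nabla_yF$ is Lipschitz in the parameter $a$. For minimizers $y,y'$ at parameters $a,a'$, the first-order conditions give
$$\lambda|y-y'|^2\le\langle\nabla_yF(y',a')-\nabla_yF(y',a),\,y-y'\rangle.$$
Thus $\phi$, $\psi$ and $f$ are Lipschitz.

Put $\nu=\ln|\mathcal U|/\beta$. Comparing with the feasible points supplied by Lemma 6 gives
$$\hat x\le\phi(x)+\nu\mathbf 1,\qquad h\le\widehat{\psi(h)}+(\varepsilon+\nu)\mathbf 1.$$
Hence $\|x-f(x)\|\le(1+\zeta)(\varepsilon+2\nu)$. This is at most $\varepsilon'$ if we choose $\zeta$ small and then $\beta$ large.

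For the second assertion, use (F2) to pick $x_0\in M$ where $\phi|_M$ is differentiable and $D(f|_M)$ has rank at least $d$. By (F3), the range of $D(\phi|_M)$ at $x_0$ contains $d$ orthonormal vectors $v_j$.

Put $h_0=\phi(x_0)$. Its first-order condition says that it maximizes $\langle w,\cdot\rangle$ over $\mathcal H$, where
$$w(u)=e^{\beta(\hat x_0(u)-h_0(u))}>0.$$
So $x_0$ maximizes $\langle w,\phi(x)\rangle$ on $M$, which gives $w\perp v_j$. Since $\phi(M)\subseteq\mathcal H$, differentiability gives $\operatorname{dist}(h_0\pm\eta v_j,\mathcal H)=o(\eta)$. Lemma 7 applies. □

## Appendix B: Proofs of the Matrix Bounds

We begin with two ways to find a derivative of large rank.

**Lemma 8.** *If $K$ contains a ball of radius $\rho$, every summary with error below $\rho$ needs $\dim E$ words.*

*Proof.* Take $f$ from Theorem 1 with $\varepsilon'<\rho$. If $y$ is within $\rho-\varepsilon'$ of the center, then $x\mapsto y+x-f(x)$ maps the ball to itself. By Brouwer's theorem, $f(x)=y$ for some $x$. So the image has positive volume, and (F2) and Theorem 1 apply to the open ball. □

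**Lemma 9.** *Let $P=M\cup P_0\cup P_1$ be compact, with all three parts semialgebraic. Suppose $M$ is a nonempty smooth $d$-manifold open in $P$, the set $P_0$ is closed with $\dim P_0<d$, and $\dim P_1\le d-2$. Let $g:(P,P_0)\to(P,P_0)$ be Lipschitz and homotopic to the identity as a map of pairs. Then $D(g|_M)$ has rank $d$ on a set of positive measure.*

*Proof.* Triangulate using (F4). Every $(d-1)$-simplex outside $P_0$ has its interior in $M$, so it is a face of exactly two $d$-simplices. The sum of all $d$-simplices therefore defines a class in $H_d(P,P_0;\mathbb Z_2)$, and $g_*$ fixes this class.

If $y$ is interior to a $d$-simplex, the class has nonzero image in $H_d(P,P\setminus\{y\};\mathbb Z_2)$. If $g$ omitted $y$, that image would be zero. So $g(P)$ has positive $d$-dimensional measure. The set $g(P_0\cup P_1)$ is null, and (F2) finishes the proof. □

### Upper bounds

The matrices of rank at most $r$ in the nuclear unit ball lie in a Lipschitz image of a disc bundle over a Grassmannian, of total dimension $r(m_1-r)+rm_2=r(m-r)$. In the positive semidefinite case the dimension is $d_r$. Taking $r=\ell-1$, we get $|\mathcal N_n|=O((n/\eta)^d)$ with the claimed exponent $d$.

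Let $Z=Y-Y'$ be the part discarded at a node of Algorithm 1. Then
$$\|Y\|_*=\|Y'\|_*+\|Z\|_*,\qquad\|Z\|_2\le\|Z\|_*/\ell.$$
The merge tree has $2n-1$ nodes. By induction, the nuclear norms of the current matrix and of all discarded parts sum to at most $(1+2\eta)n\le3n$. In particular the rounding is well defined. By (F1), the total error is at most $\kappa_\ell(1+2\eta)n+2\eta n$. This proves Theorem 2(i).

For covariances, $0\preceq\sum Z\preceq(1+2\eta)(n/\ell)I$. Adding $nI/(2\ell)$ to the output gives error $1/(2\ell)+O(\eta)$. Omitting the shrinkage gives error $2\eta$ with $d_m$ words. These are the upper bounds of Theorem 4.

In FD-AMM each discarded $Z$ is positive semidefinite. Its off-diagonal block $Z_{ab}$ therefore satisfies
$$\|Z_{ab}\|_*\le\tfrac12\operatorname{tr}Z,\qquad\|Z_{ab}\|_2\le\tfrac12\|Z\|_2\le\frac{\operatorname{tr}Z}{2\ell}.$$
Without rounding, $\sum\operatorname{tr}Z\le\|A\|_F^2+\|B\|_F^2$, so (F1) gives the inequality of Corollary 3. For the rounded version, run Algorithm 1 on the vectors $(a,b)/\sqrt2$ and double the off-diagonal block. The two optimality statements follow from Theorem 2(ii) and (iii) by comparing word counts.

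### Lower bounds

*Proof of Theorem 2(ii).* Restrict $a$ to its first $\ell$ coordinates and keep the first $\ell$ rows of the output. This does not increase the error. Now $E=\mathbb R^{\ell\times m_2}$, and by (F1) the set $K$ contains the ball of radius $\kappa_\ell$. Apply Lemma 8. □

*Proof of Theorem 2(iii).* If $m=2\ell$, part (ii) suffices. Otherwise let
$$P=\{G:\operatorname{rank}G\le\ell,\ \|G\|_*=1\},\qquad P_0=\emptyset.$$
The rank-$\ell$ part $M$ is a smooth manifold of dimension $\ell(m-\ell)-1$. The rest, $P_1$, is empty or has codimension $m-2\ell+1\ge2$.

Write $\kappa=\kappa_\ell$. Take $f$ from Theorem 1, with $\mathcal C$ the Schatten-$p$ ball of radius $L$ and $\varepsilon'=(1-3\gamma/4)\kappa$.

For small $\mu>0$, let $J=J(G)$ maximize $\langle J,G\rangle-\frac\mu2\|J\|_F^2$ over the dual unit ball. It is the Euclidean projection of $G/\mu$ onto that ball, so it is Lipschitz in $G$. By uniqueness and invariance under sign changes of rows and columns, $J$ is diagonal and nonnegative in singular bases of $G$, and vanishes where $G$ does. Hence
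$$\operatorname{rank}J\le\ell,\qquad\|J\|_*\le\|I_\ell\|=\ell\kappa.$$
By (F1), $\|G\|\ge\kappa$ on $P$. So a small enough $\mu$ gives $\langle J,G\rangle\ge(1-\gamma/4)\kappa$ throughout $P$, and therefore $\langle J,f(G)\rangle\ge\gamma\kappa/2$.

Obtain $X=X(G)$ from $f(G)$ by replacing each singular value $\sigma$ with $\max(\sigma-\gamma/(4\ell),0)$. This operation is the proximal map of a multiple of the nuclear norm, so it is Lipschitz. We have
$$\langle J,X\rangle\ge\gamma\kappa/4>0,\qquad\operatorname{rank}X\le q:=(4L\ell/\gamma)^p.$$

For any matrix $W$ with $\langle J,W\rangle>0$, the matrix $WJ^TW$ is nonzero. Otherwise $J^TW$ would have square zero and positive trace. Its rank is at most $\ell$. Thus
$$g(G)=\frac{XJ^TX}{\|XJ^TX\|_*}$$
is a Lipschitz map $P\to P$.

Replacing $X$ by $(1-t)X+tG$ deforms $g$ to the normalization of $GJ^TG$. This matrix is diagonal and nonnegative in singular bases of $G$, and is supported where $G$ is. A normalized straight line then deforms it to $G$. So $g$ is homotopic to the identity, and by Lemma 9, $Dg$ has rank $\dim M$ on a set of positive measure.

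At almost every such point, $f|_M$, $X$ and $J$ are also differentiable. On $\ker D(f|_M)$ the derivative of $X$ vanishes, by (F3). There the derivative of $XJ^TX$ has the form $X\dot J^TX$, and such matrices lie in a space of dimension at most $q^2$. Consequently
$$\dim M=\operatorname{rank}Dg\le\operatorname{rank}D(f|_M)+q^2.$$
Theorem 1 gives the claim. □

*Proof of the lower bound in Theorem 4.* If $\ell=m$, then $K$ contains $\{0\preceq G\preceq I/m\}$, which is a spectral ball of radius $1/(2m)$. Lemma 8 applies.

For $\ell<m$, let
$$P=\{0\preceq G\preceq I:\operatorname{rank}G\le\ell\},\qquad P_0=\{G\in P:\|G\|_2=1\}.$$
Let $P_1$ be the part of $P$ of rank below $\ell$, and let $M=P\setminus(P_0\cup P_1)$. Then $\dim M=d_\ell$ and $\dim P_1=d_\ell-(m-\ell+1)\le d_\ell-2$. Also $P/\ell\subseteq K$.

Take $f$ from Theorem 1 with $\delta:=\ell\varepsilon'<1/2$, and put $F(G)=\ell f(G/\ell)$. Then $\|F(G)-G\|_2\le\delta$. Apply the function
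$$\chi(\lambda)=\min\Big\{1,\max\Big\{0,\frac{\lambda-\delta}{1-2\delta}\Big\}\Big\}$$
to the eigenvalues of a symmetric matrix. The resulting map is an affine map followed by Euclidean projection onto $\{0\preceq G\preceq I\}$, so it is Lipschitz. Define
$$g_t(G)=\chi\big((1-t)G+tF(G)\big).$$

By Weyl's inequality, the argument of $\chi$ has at most $\ell$ eigenvalues above $\delta$. When $G\in P_0$, it has an eigenvalue of at least $1-\delta$. So $g_t$ maps $(P,P_0)$ to itself. The straight line from $g_0(G)=\chi(G)$ to $G$ also stays within the pair.

By Lemma 9, $Dg_1$ has rank $d_\ell$ on a set of positive measure. By (F3), so does the derivative of $f$ on $M/\ell$. Apply Theorem 1. □

*Proof of Theorem 5.* The upper bound follows from Theorem 4. Indeed, the canonical correlations are uniformly continuous on the compact set of Gram matrices $G$ with $I/(48m)\preceq G\preceq2I$.

For the lower bound, let $\Gamma=\{0\preceq G\preceq I_m\}$. Treat $G\in\Gamma$ as one item by summarizing the $m$ rows of $G^{1/2}$, each of which has length at most one. This gives a summary over $\Gamma$ of size at most $S(mN)$ on $N$ items.

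Suppose that any two inputs with the same state have averages within $1/3$ in spectral norm. Then decoding a state as the sum of any input that produces it has error $1/3$. Since $\Gamma$ is a ball of radius $1/2$, Lemma 8 gives the claim.

It remains to rule out two inputs of $N$ items that have the same state and have averages $\Sigma$ and $\Sigma+\Delta$ with $1/3<\|\Delta\|_2\le1$. Write a unit eigenvector for an eigenvalue of $\Delta$ of largest absolute value as $(x\cos\vartheta,\,y\sin\vartheta)$, with $|x|=|y|=1$. Using the blocks of $\Delta$, put
$$\alpha=x^T\Delta_{aa}x,\qquad\beta=y^T\Delta_{bb}y,\qquad\omega=x^T\Delta_{ab}y.$$
Then $\max(|\alpha|,|\beta|)+|\omega|>1/3$.

The four linear forms
$$\Lambda_{s,t}=\frac{s\omega}{t}-\frac\alpha4-\frac{\beta}{4t^2},\qquad s\in\{-1,1\},\ t\in\{1,2\},$$
vanish together only at $\alpha=\beta=\omega=0$. So some choice of $s,t$ has $|\Lambda_{s,t}|\ge c_0$, where $c_0>0$ is absolute. For that choice and an integer $\lambda\ge4$, let
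$$T=\lambda\begin{pmatrix}I&\frac{st}2xy^T\\[2pt]\frac{st}2yx^T&t^2I\end{pmatrix}.$$
We have $\frac\lambda2I\preceq T\preceq5\lambda I$, so $(T-\Sigma)/(5\lambda)\in\Gamma$.

Merge $5\lambda N$ copies of this item into each of the two inputs in the same way. The states remain equal, and the Gram matrices become $NT$ and $N(T+\Delta)$. There are now $n\le6\lambda Nm$ rows. Both Gram matrices have smallest eigenvalue at least $N\lambda/4\ge n/(24m)$, so both inputs satisfy the promise.

The first input has $\pi_1=1/2$. For the second, the matrix whose norm defines $\pi_1$ is
$$\Big(I-\frac{\Delta_{aa}}{2\lambda}\Big)\Big(\frac s2xy^T+\frac{\Delta_{ab}}{\lambda t}\Big)\Big(I-\frac{\Delta_{bb}}{2\lambda t^2}\Big)+O(\lambda^{-2}).$$
The matrix $\frac s2xy^T$ has singular value gap $1/2$, so
$$\|\tfrac s2xy^T+W\|_2=\tfrac12+s\,x^TWy+O(\|W\|_2^2).$$
The second input therefore has $\pi_1=1/2+\Lambda_{s,t}/\lambda+O(\lambda^{-2})$, with absolute implied constants.

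Fix $\lambda$ to be a large enough absolute constant. The two correlations then differ by at least $c_0/(2\lambda)$. With $\varepsilon_0=c_0/(5\lambda)$, one output cannot serve both. □

## References

[Agarwal *et al.*, 2013] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Transactions on Database Systems*, 38(4), 2013.

[Ajtai *et al.*, 2022] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou. The white-box adversarial data stream model. In *PODS*, 2022.

[Bhatia, 1997] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[Bochnak *et al.*, 1998] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[DeVore *et al.*, 1989] R. A. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

[Drineas *et al.*, 2006] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing*, 36(1), 2006.

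[Federer, 1969] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[Ghashami *et al.*, 2016] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5), 2016.

[Liberty, 2013] E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

[Luo *et al.*, 2019] L. Luo, C. Chen, Z. Zhang, W.-J. Li, and T. Zhang. Robust Frequent Directions with application in online learning. *Journal of Machine Learning Research*, 20, 2019.

[Luo *et al.*, 2021] L. Luo, C. Chen, G. Xie, and H. Ye. Revisiting co-occurring directions: Sharper analysis and efficient algorithm for sparse matrices. In *AAAI*, 2021.

[Mroueh *et al.*, 2017] Y. Mroueh, E. Marcheret, and V. Goel. Co-occurring directions sketching for approximate matrix multiply. In *AISTATS*, 2017.

[Sarlos, 2006] T. Sarlos. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

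[Wang, 2024] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

[Ye *et al.*, 2016] Q. Ye, L. Luo, and Z. Zhang. Frequent direction algorithms for approximate matrix multiplication with applications in CCA. In *IJCAI*, 2016.
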